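# The Minimax Price of Trust in Contextual Social Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual social bandit learns from $M$ evaluators, each reliable in only some contexts, and from audits that arrive with probability $p$ per round. Ghasemi and Crowley (2026) state a latent-regret bound of $\tilde O(\sqrt{Tv/p}+d\sqrt T)+\epsilon T$ and argue that its dependence on $p$ is optimal. Here $v$ is the VC dimension of the trust regions, $d$ is the reward dimension, and $\epsilon$ is the bias tolerated in a reliable evaluator. We show that the cost of sparse auditing need only grow polylogarithmically with $T$. If audits label trust with margin $\gamma$ and reliable evaluators carry weight at least $\alpha$ in every context, then for a fixed number of arms the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{dT}+\epsilon T+\frac{v}{\alpha p\gamma^2}\Big\}\Big).$$
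Our algorithm does not need to know $\alpha$, $\gamma$, $p$ or $\epsilon$. The lower bound holds for $\alpha$ and $\gamma$ below universal constants and $v\gtrsim\log(1/\alpha)$, and its last term is present already when $d=2$. We also determine the minimax regret when audits are unbiased reward samples with no guarantee about trust. A term of order $\sqrt{Tv/p}$ is unavoidable in that model when $d\ge v$.

## 1 Introduction

Systems trained on human or model feedback inherit the biases of their evaluators, and these biases can depend on the topic [3]. Ghasemi and Crowley [1] model this with the *contextual social bandit*. Every evaluator has its own region of reliable contexts, unreliable evaluators may be in the majority, and an occasional audit gives a noisy indication of who was right. Their main guarantee [1, Theorem 4] is
$$\mathcal R_T\le\tilde O\big(\gamma^{-2}\sqrt{Tv/p}+d\sqrt T\big)+\epsilon T.\tag{1}$$
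We know of no later improvement.

Bound (1) gives little credit to the evaluators. For linear trust boundaries, $v=d+1$, and $\sqrt{dT/p}$ is the regret of a learner that sees a true reward on audited rounds and ignores the evaluators altogether. One would hope that, once trust has been learned, every unaudited round counts in full.

We prove that it does. Two further parameters are needed to state the result: reliable evaluators should carry weight at least $\alpha$, except on a set of contexts of mass $\nu$. No such condition appears in [1], but our lower bound shows that (1) cannot hold without one. For a fixed number of arms we obtain
$$\mathcal R_T\le\tilde O\Big(\sqrt{dT}+\nu T+\frac{v}{\alpha p\gamma^2}\Big)+2\epsilon T.\tag{2}$$
For example, let $\epsilon=\nu=0$ and $p=T^{-1/2}$, with the other parameters fixed. Then (1) gives $T^{3/4}$, while (2) gives the fully supervised rate $\sqrt T$. No polynomially smaller audit rate achieves this.

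**Contributions.**

1. **Lower bounds (Section 3).** Every term of (2) is necessary (Theorem 1). The audit term comes from a construction that hides the reliable evaluator even when the reward has only two possible forms.
2. **A greedy trust list (Section 4).** Learning all $M$ trust regions and taking a union bound loses a factor $M$. We order the evaluators by greedy covering and consult the first one predicted to be reliable. This replaces $M$ by $1/\alpha$, up to logarithms, without knowing $\alpha$.
3. **Matching upper bounds (Section 5).** Theorem 4 proves (2), for general reward classes. Theorem 5 treats audits that are unbiased reward samples, where the linear term $\epsilon T$ can be capped at $\sqrt{dT/p}$. Both are minimax optimal up to logarithms (Corollary 6).

## 2 Related Work

**Social bandits.** The model, and the idea of learning one trust classifier per evaluator from audits, are due to [1], following [2]. We use none of their proofs and do not need their bias-span assumption.

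**Contextual bandits.** The $\sqrt{dT}$ rate for linear rewards is classical [4]. We use Exp4.P [5] and inverse gap weighting [6, 7] as subroutines. The reduction of a VC class to its patterns on past contexts also appears in [5]. Linear estimation can amplify a small bias by a factor $\sqrt d$ [8], so our main algorithm compares policies directly.

**Learning with verification.** Small verified samples have been combined with untrusted data in estimation [9], in poisoned bandits [10], and in best-arm identification with a biased judge [11]. The $\sqrt{T/p}$ rate is familiar from label-efficient prediction [12]. Lee and Kosorok [13] prove matching bounds of this order for contextual bandits with an arbitrary surrogate. The audit-only branch $\sqrt{dT/p}$ in Theorem 5 is therefore known. The new branch is the one that exploits trust regions.

**Noisy labels and covering.** The audit assumption of [1] is a Massart noise condition, under which empirical risk minimization has a fast rate [14]. We include a short proof for adaptively collected labels. The analysis of greedy covering against a fractional cover goes back to Lovász [15], and its use in learning to Haussler [16]. Our lower bounds use Assouad's argument [17] and Ingster's second-moment method [18].

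## 3 Problem Formulation

We write $p,\gamma,\epsilon,v$ for the parameters $p_{\rm aud},\gamma_{\rm aud},\epsilon_{\rm tol},d_{VC}$ of [1]. There are $K\ge2$ arms, $M$ evaluators and $T\ge2$ rounds. Contexts are i.i.d. from an unknown law $\mu$ on a bounded set $\mathcal X\subset\mathbb R^d$. The latent reward is $R^*(x,a)=\theta_a^\top x\in[0,1]$, and the latent regret is
$$\mathcal R_T=\sum_{t\le T}\big[\max_aR^*(x_t,a)-R^*(x_t,a_t)\big].$$
The symbols $\lesssim,\gtrsim$ hide universal constants. We make the usual measurability assumptions.

**Definition 1 (Feedback and audits).** Given $(x_t,a_t)$, scores $\mathbf y_t\in\mathbb R^M$ and a probe $z_t\in\{0,1\}$ are drawn from a fixed kernel, independently of the past. The scores are
$$y_{t,m}=R^*(x_t,a_t)+\beta_m(x_t,a_t)+\eta_{t,m},$$
where $\eta_{t,m}$ is conditionally centered and $\sigma$-sub-Gaussian. The learner always sees $\mathbf y_t$. If an independent coin of bias $p$ succeeds, it also sees $z_t$ and forms the labels $\ell_{t,m}=\mathbb I(y_{t,m}\approx z_t)$.

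Our upper bounds allow any labeling rule. Our lower bounds use binary scores, for which $\approx$ means equality.

**Definition 2 (Trust and coverage).** For $\epsilon\in[0,1]$, the trust function of evaluator $m$ is $\tau^*_m(x)=\mathbb I(\max_a|\beta_m(x,a)|\le\epsilon)$. An instance is *$(\alpha,\nu)$-covered*, for $\alpha\in(0,1]$, if some probability vector $w$ satisfies
$$\mu\Big\{x:\sum_mw_m\tau^*_m(x)<\alpha\Big\}\le\nu.$$

Every instance is $(1/M,\nu)$-covered, where $\nu$ is the mass of the contexts with no reliable evaluator. If a fifth of the evaluators are reliable in each context, as in the experiments of [1], one can take $(\alpha,\nu)=(1/5,0)$. If one evaluator is always reliable, one can take $(1,0)$.

**Assumption 1 (Realizability).** Each $\tau^*_m$ lies in a known class $\mathcal H$ of VC dimension at most $v$, where $v\ge1$.

**Assumption 2 (Fidelity).** $\Pr[\ell_{t,m}=\tau^*_m(x_t)\mid x_t,a_t]\ge\frac12+\gamma$ for all $m$, where $\gamma>0$.

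**Assumption 3 (Calibration).** $\mathbb E[z_t\mid x_t,a_t]=R^*(x_t,a_t)$.

The first two are those of [1], with fidelity required whichever arm is played. The third is another natural meaning of a ground-truth probe.

Let $\mathfrak M_{\rm fid}$, $\mathfrak M_{\rm cal}$ and $\mathfrak M_{\rm both}$ denote the minimax expected regret over $(\alpha,\nu)$-covered instances that satisfy Assumption 1 together with fidelity, calibration, or both. In the last two cases we take $\nu=0$. Each is a worst case over the pair $(\mathcal X,\mathcal H)$, which the learner knows. Put
$$N=v/\alpha,\qquad B=\min\{T,\ N/(p\gamma^2)\}.$$

### 3.1 The Unavoidable Cost of Trust

**Theorem 1 (Lower bounds).** Let $d\ge2$, $\sigma\ge\frac12$, $\gamma\le\frac1{128}$, $\frac1M\le\alpha\le\frac14$ and $v\ge C_0\log(1/\alpha)$, where $C_0$ is a universal constant. Then

(a) $\mathfrak M_{\rm fid}\gtrsim\min\{T,\ \sqrt{dT}+(\epsilon+\nu)T+N/(p\gamma^2)\}$;

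(b) $\mathfrak M_{\rm both}\gtrsim\min\{T,\ \sqrt{dT/p},\ \sqrt{dT}+\epsilon T+\sqrt{B\min\{d,N\}/p}\}$;

(c) $\mathfrak M_{\rm cal}\gtrsim\min\{T,\ \sqrt{dT/p},\ \sqrt{dT}+\epsilon T+\sqrt{NT/p}\}$.

The instances share a common form. Each context lies in one of $k$ equally likely cells, and in cell $c$ its first $k$ coordinates form the basis vector $e_c$. For $\omega\in\{\pm1\}^k$ and $0\le u\le\frac1{128}$, set
$$R^*(x,1)=\tfrac12+u\omega_c,\qquad R^*(x,2)=\tfrac12-u\omega_c.$$
These rewards are linear. Any further arms copy arm 2.

On arm 1, write $y_m=(1+Y_m)/2$ and $z=(1+Z)/2$, where several evaluators may share one sign $Y_m$. The distinct signs have density
$$1+\sum_mA_mY_m+A_ZZ+\sum_m\Gamma_mY_mZ\tag{3}$$
with respect to the uniform law. The coefficients depend on the context and always have $\ell_1$-norm at most $\frac12$.

On arm 2, all signs are reversed. This negates the biases and preserves the labels. The learner can undo the reversal, so its data are i.i.d. with a law that does not depend on its actions.

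Orthonormality of the monomials in (3) gives the following facts.

- On arm 1, evaluator $m$ has bias $A_m/2-u\omega_c$, and $\Pr[\ell_m=1]=(1+\Gamma_m)/2$.
- The audit is calibrated exactly when $A_Z=2u\omega_c$.
- The law of the scores does not involve $A_Z$ or $\Gamma$.
- Since (3) is at least $\frac12$, two such laws have $\mathrm{KL}\le\chi^2\le2\|\cdot\|_2^2$, where the norm is that of the difference of their coefficient vectors.

**Lemma 2.** Let $(Q_\omega)$ be laws for the data of one round, all with the same context distribution. Suppose that flipping $\omega_c$ changes only the conditional law in cell $c$, and by KL divergence at most $\kappa$. If $n\kappa\le k/2$, then every learner has expected regret at least $un/2$ in the first $n$ rounds, on average over uniform $\omega$.

*Proof.* Flipping $\omega_c$ changes the law of the data before round $t\le n$ by KL divergence at most $n\kappa/k\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Given that $x_t$ is in cell $c$, the two probabilities of playing a suboptimal arm therefore sum to at least $\frac12$. Each such play costs $2u$. ∎

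*Proof of Theorem 1.* It suffices to prove each summand separately, truncated by the outer minimum.

**Step 1: Terms that do not involve $N$.** Use the contexts $e_1,\dots,e_d$. Let all evaluators share one sign, with $\Gamma=2\gamma$. In the following three families they are trusted everywhere, and we apply Lemma 2 with $n=T$.

- Take $A=A_Z=2u\omega_c$, so that $\kappa=64u^2$. With $u=\min\{\frac1{128},\sqrt{d/(128T)}\}$, the regret is $\gtrsim\min\{T,\sqrt{dT}\}$.
- Take $A=0$ and $A_Z=2u\omega_c$, so that $\kappa=32pu^2$. With $u=\min\{\epsilon,\frac1{128},\sqrt{d/(64pT)}\}$, the regret is $\gtrsim\min\{\epsilon T,\sqrt{dT/p}\}$.
- Take $A=A_Z=0$, so that $\kappa=0$. With $u=\min\{\epsilon,\frac1{128}\}$, the regret is $\gtrsim\epsilon T$.

All three families satisfy fidelity, and the first two are calibrated. They prove the whole theorem if $\epsilon\ge\frac1{128}$, so assume from now on that $\epsilon<\frac1{128}$.

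For the term $\nu T$, give $e_1$ mass $\nu$, and there take $u=\frac1{128}$, $A=A_Z=0$ and $\Gamma=-2\gamma$. Give the remaining mass to $e_2$, with $u=A=A_Z=0$ and $\Gamma=2\gamma$. Nobody is trusted at $e_1$, and the data do not depend on $\omega_1$. The regret is at least $\nu T/128$.

**Step 2: Hiding the reliable evaluator.** Let $G$, $q$ and $k$ be the largest powers of two not exceeding $1/(4\alpha)$, $v/4$ and $\min\{d-1,Gq\}$, respectively. Then $Gq\ge N/64$ and $k\gtrsim\min\{d,N\}$. For $C_0$ large enough, $2^{q/2}\ge100G$.

A context is determined by four independent uniform variables,
$$g\in[G],\qquad j\in[q],\qquad\xi\in\{\pm1\}^{2^q},\qquad\zeta\in[16T^2].$$
Its cell is $c=c(g,j)$, for a fixed map onto $[k]$ with fibers of equal size. Its last coordinate is a number in $[0,1]$ that encodes all four variables.

An instance is determined by $\omega$, hidden indices $r\in[2^q]^G$ and signs $\rho\in\{\pm1\}^{16T^2}$. We draw these independently and uniformly.

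Form $G$ committees of four evaluators $(g,o,i)$, with $o,i\in\{\pm1\}$. This is possible because $4G\le M$. At a context with index $g$, the members of committee $g$ have their own signs $Y_{o,i}$, and everyone else shares a fifth sign $Y_0$. Call the member with $(o,i)=(\omega_c,\xi_{r_g})$ *designated*. Set
$$A_{o,i}=2uo+\tfrac{\rho_\zeta}{16}\,\mathbb I\big((o,i)\text{ is not designated}\big),\qquad A_0=\tfrac{\rho_\zeta}{16},$$
$$\Gamma_{o,i}=-2\gamma+4\gamma\,i\,\xi_{r_g}\,\mathbb I(o=\omega_c),\qquad\Gamma_0=-2\gamma.$$
Take $A_Z=0$ for (a) and $A_Z=2u\omega_c$ for (b). The $\ell_1$-norm of the coefficients is at most $10u+\frac14+14\gamma<\frac12$.

These are valid instances:

- The designated evaluator is unbiased and has $\Gamma=2\gamma$. Every other evaluator has absolute bias at least $\frac1{32}-2u>\epsilon$ and has $\Gamma\le-2\gamma$. So exactly the designated evaluator is trusted, and fidelity holds.
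- Uniform weight on the $4G$ committee members gives $(\alpha,0)$-coverage.
- Each trust region has the form $\{g=g_0,\ j\in S,\ \xi_{r_0}=i\}$ with $S\subseteq[q]$. There are at most $2G4^q\le2^v$ such sets, so their class has VC dimension at most $v$.

**Step 3: The labels reveal almost nothing.** Let
$$n=\min\{T,\lfloor Gq/(256p\gamma^2)\rfloor\}\gtrsim B.$$
Let $P_{\omega,r}$ be the one-round law with the $\rho$-terms deleted. Let $Q_\omega$ be the same law with every $\Gamma$ also replaced by $-2\gamma$. We claim that, for each $\omega$, the law of $n$ rounds averaged over $(r,\rho)$ is within total variation $\frac18$ of $Q_\omega^n$.

First, $\zeta_1,\dots,\zeta_n$ are distinct except with probability at most $\frac1{16}$. When they are distinct, the $\rho_{\zeta_t}$ are independent uniform signs. Since (3) is affine in $\rho_\zeta$, averaging over $\rho$ then deletes these terms exactly.

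Next, consider $L_r=dP_{\omega,r}/dQ_\omega$. It equals $1$ on an unaudited round. On an audited round it equals $1+\xi_{r_g}\phi$, where
$$\phi=4\gamma Z(Y_{\omega_c,1}-Y_{\omega_c,-1})/\pi(Y,Z)$$
and $\pi\ge\frac12$ is the density (3) for $Q_\omega$. Under $Q_\omega$ and given the context, $\phi$ has mean zero. Its second moment is at most $64\gamma^2$ and does not depend on $\xi$. Since $\mathbb E[\xi_{r_g}\xi_{r'_g}\mid g,j]=\mathbb I(r_g=r'_g)$,
$$1\le\mathbb E_{Q_\omega}[L_rL_{r'}]\le1+\frac{64p\gamma^2}G\sum_g\mathbb I(r_g=r'_g).$$
Take $r,r'$ independent and uniform, and use $64np\gamma^2/G\le q/4$. Then
$$1+\chi^2\big(\mathbb E_rP^n_{\omega,r}\,\|\,Q^n_\omega\big)=\mathbb E_{r,r'}\big(\mathbb E_{Q_\omega}[L_rL_{r'}]\big)^n\le\big(1+2^{-q}e^{q/4}\big)^G\le\exp(G2^{-q/2})\le e^{1/100}.$$
The corresponding total variation distance is at most $\frac12\sqrt{e^{1/100}-1}<\frac1{16}$. This proves the claim.

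**Step 4: Conclusion.** The regret in the first $n$ rounds lies in $[0,2un]$, and later rounds add a nonnegative amount. So whenever Lemma 2 applies to $(Q_\omega)$, Step 3 leaves an average regret of at least $un/2-un/4=un/4$ on the valid instances.

The law $Q_\omega$ depends on $\omega$ only through $A_Z$. For (a) we thus have $\kappa=0$, and $u=\frac1{128}$ gives regret $\gtrsim B$.

For (b) we have $\kappa=32pu^2$. The choice $u=\min\{\frac1{128},\sqrt{k/(64pn)}\}$ gives regret
$$\gtrsim\min\{B,\sqrt{B\min\{d,N\}/p}\}.$$
The first $B$ here can be replaced by $T$, because the square root is at most $\gamma B$ when $B<T$.

Finally, $\mathfrak M_{\rm cal}\ge\mathfrak M_{\rm both}$ for every $\gamma$. Taking $\gamma$ so small that $B=T$ turns (b) into (c). ∎

**Remark (Linear separators).** For fixed $\alpha\le\frac12$, part (a) also holds when $\mathcal H$ is the class of halfspaces, the main example in [1]. The trust regions in Step 1 are already halfspaces.

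For the audit term, use the contexts $e_1,\dots,e_d$ and two evaluators $o=\pm1$, with any others copying one of them. Take $u=\frac1{128}>\epsilon$, $A_o=2uo$, $A_Z=0$ and $\Gamma_o=2\gamma o\omega_c$. Every set of basis vectors is cut out by a halfspace. Lemma 2 with $\kappa=64p\gamma^2$ gives regret $\gtrsim\min\{T,d/(p\gamma^2)\}$.

**Interpretation.** In Step 2, the scores allow two opposite accounts of the reward. Choosing between them requires finding, for some committee, the hidden bit that says which member is reliable. This takes order $v/\gamma^2$ audits on that committee, and each committee is active on only an $O(\alpha)$ fraction of the rounds.

## 4 Methodology: TrustList

Our algorithms work for any reward class that has a known $1/T$-net $\mathcal F$ in the supremum norm. The members of $\mathcal F$ take values in $[0,1]$, and $\log|\mathcal F|\le D$ with $D\ge1$. For linear rewards, the usual volume argument gives $D=Kd\log(1+2T)$. Fix $f^\circ\in\mathcal F$ within $1/T$ of $R^*$. For $\delta\in(0,1)$, put
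$$\Lambda=\log(10MT/\delta),\qquad b=2+\sigma\sqrt{2\log T}.$$
Scores are clipped to $[-b,b]$ before they are used as rewards. Round 1 is played arbitrarily. For $n=1,2,4,\dots$, *epoch $n$* consists of rounds $n+1,\dots,\min\{2n,T\}$. We write $\mu_n$ for the empirical law of $x_1,\dots,x_n$.

**Selectors.** A list $(m_1,h_1),(m_2,h_2),\dots$ of evaluators and classifiers defines a *selector* $s$. It returns the first $m_j$ with $h_j(x)=1$, or $m_1$ if there is none. Its error is $\mathrm{err}(s)=\mu\{x:\tau^*_{s(x)}(x)=0\}$.

Suppose that the first $J$ classifiers are correct at $x$, and that one of the first $J$ evaluators is reliable there. Then $s(x)$ is reliable. Hence, for every $J$,
$$\mathrm{err}(s)\le\mu\{x:\tau^*_{m_j}(x)=0\text{ for all }j\le J\}+\sum_{j\le J}\mu\{h_j\ne\tau^*_{m_j}\}.\tag{4}$$
The aim is to make a short prefix of the list cover almost every context.

**Algorithm 1 (TrustList).** At the start of epoch $n$:

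1. *Fit trust.* For each $m$, choose $\hat h_m\in\mathcal H$ to minimize the number of disagreements with the audited labels $\ell_{t,m}$, $t\le n$.
2. *Order the evaluators.* Set $U_0=\mathcal X$. For $j=1,2,\dots$, choose $m_j$ to maximize $\mu_n(U_{j-1}\cap\{\hat h_m=1\})$, and set $U_j=U_{j-1}\setminus\{\hat h_{m_j}=1\}$. Break ties in favor of unlisted evaluators, so that steps after the $M$th change nothing. Let $s$ be the selector of the list $(m_j,\hat h_{m_j})_j$.
3. *Act.* Run a fresh copy of Exp4.P with confidence parameter $e^{-\Lambda}$. Its experts are the greedy policies of the functions in $\mathcal F$ and the uniform policy. Its reward is the clipped score of evaluator $s(x_t)$, rescaled to $[0,1]$.

**Calibrated audits.** Without fidelity the labels are of no use, and we let the probes choose among selectors. The second algorithm knows $\alpha$, $p$ and $\epsilon$. It takes $\delta=1/T$ and
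$$\mathrm{Est}=\min\{D/p,\ \epsilon^2T+b^2(D+\Lambda^2N/p)\}.$$

**Algorithm 2 (AuditMix).** At the start of epoch $n$, let $\mathcal H_n$ contain one member of $\mathcal H$ for each pattern that $\mathcal H$ realizes on $x_1,\dots,x_n$. Let $\mathcal S$ consist of the selectors of all lists of $\lceil\Lambda/\alpha\rceil$ pairs from $[M]\times\mathcal H_n$. Within the epoch, use the square loss and the learning rates of Fact C below.

1. For each $s\in\mathcal S$, let $\hat f_{t,s}$ be the exponentially weighted mean of $\mathcal F$, with a uniform prior. Update it in every round on the clipped score of evaluator $s(x_t)$.
2. Let $\hat f_t$ be the exponentially weighted mean of the forecasters $\hat f_{t,s}$ and the functions in $\mathcal F$. Each of these two groups has prior mass $\frac12$, spread uniformly. Update it on $z_t$, in audited rounds only.
3. Play by inverse gap weighting (Fact D) on $\hat f_t$, with $\lambda=\sqrt{Kn/\mathrm{Est}}$.

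## 5 Theoretical Analysis

### 5.1 Tools

**Fact A (Relative deviations; [19, Theorem 5.1] and the AM–GM inequality).** Suppose a class of sets realizes at most $S$ patterns on any $2n$ points. Let $P_n$ be the empirical law of $n$ i.i.d. draws from $P$. With probability at least $1-e^{-\Lambda}$, every set $E$ in the class satisfies
$$P(E)\le2P_n(E)+\varsigma,\qquad P_n(E)\le2P(E)+\varsigma,\qquad\text{where }\varsigma=4(\log S+2\Lambda)/n.$$
If the VC dimension is at most $v$ and $n\le T$, Sauer's lemma gives $\varsigma\le12v\Lambda/n$.

**Fact B (Exp4.P; [5, Theorem 2]).** Consider $n$ rounds with rewards in $[0,1]$ and $H$ experts, one of them uniform. With probability at least $1-\delta'$, the total reward of Exp4.P is at least that of the best expert minus $6\sqrt{Kn\log(H/\delta')}$. When the side conditions of [5] fail, this quantity exceeds $n$ and any play meets the bound.

**Fact C (Exponential weights; [20, Chapter 3]).** Suppose outcomes and predictions lie in an interval of length $L$. The exponentially weighted mean with rate $1/(2L^2)$ and prior $(\pi_i)$ has total square loss at most that of expert $i$ plus $2L^2\log(1/\pi_i)$.

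**Fact D (Inverse gap weighting; [6, Section 2]).** Let $\hat a$ maximize $\hat f_t(x_t,\cdot)$. Play each $a\ne\hat a$ with probability $1/(K+\lambda[\hat f_t(x_t,\hat a)-\hat f_t(x_t,a)])$, and play $\hat a$ otherwise. The expected regret in $n$ rounds is at most
$$\frac{2Kn}\lambda+\frac\lambda4\,\mathbb E\sum_t(\hat f_t-R^*)^2(x_t,a_t).$$

We also need the effect of clipping. For a fixed selector $s$, let $\bar R_s(x,a)$ be the mean clipped score of evaluator $s(x)$. If that evaluator is reliable at $x$, its unclipped mean lies in $[-2,2]$. Clipping then moves the mean by at most
$$\mathbb E\big(|\eta|-\sigma\sqrt{2\log T}\big)_+\le\sqrt{2\pi}\,\sigma/T\le3b/T.$$
Therefore
$$|\bar R_s(x,a)-R^*(x,a)|\le\epsilon+3b/T+2b\,\mathbb I\big(\tau^*_{s(x)}(x)=0\big).\tag{5}$$

### 5.2 Accuracy of the Trust List

**Lemma 3.** Suppose Assumptions 1 and 2 hold and the instance is $(\alpha,\nu)$-covered. With probability at least $1-5Me^{-\Lambda}$, the selector that TrustList builds for epoch $n$ satisfies
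$$\mathrm{err}(s)\le4\nu+\frac{260\Lambda^2N}{p\gamma^2n}.$$

*Proof.* Put $\Delta=13v\Lambda/(p\gamma^2n)$, $J=\lceil\Lambda/\alpha\rceil$ and $E_m=\{\hat h_m\ne\tau^*_m\}$.

**Step 1: Each classifier is accurate.** Condition on the first $n$ contexts and audit coins. Given the earlier outcomes and the current action, each audited label is still wrong with probability at most $\frac12-\gamma$.

Suppose $h\in\mathcal H$ differs from $\tau^*_m$ on exactly the set $I$ of audited rounds. It can be an empirical minimizer only if at least half of the labels in $I$ are wrong. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-2\gamma^2|I|)$. There are at most $(n+1)^v\le e^{v\Lambda}$ possible sets $I$. So, except with probability $e^{-\Lambda}$, at most $v\Lambda/\gamma^2$ audited contexts lie in $E_m$.

Apply Fact A to the i.i.d. pairs (context, coin) and the sets $\{h\ne\tau^*_m\}\times\{\text{audited}\}$, for $h\in\mathcal H$. Since $\gamma\le\frac12$,
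$$p\,\mu(E_m)\le\frac{2v\Lambda}{\gamma^2n}+\frac{12v\Lambda}n\le\frac{5v\Lambda}{\gamma^2n}.$$
A second application of Fact A, to the contexts alone, bounds $\mu_n(E_m)$. Together these give
$$\mu(E_m)\le\Delta\quad\text{and}\quad\mu_n(E_m)\le\Delta\qquad\text{for all }m.$$

**Step 2: A short prefix covers the sample.** Let $w$ witness the coverage, and let $V=\{\sum_mw_m\tau^*_m<\alpha\}$. Fact A gives $\mu_n(V)\le2\nu+\Delta$. The greedy choice gains at least as much as an evaluator drawn from $w$, so
$$\mu_n(U_{j-1})-\mu_n(U_j)\ge\sum_mw_m\,\mu_n(U_{j-1}\cap\{\tau^*_m=1\})-\Delta\ge\alpha\big(\mu_n(U_{j-1})-2\nu-\Delta\big)-\Delta.$$
Iterating this inequality, and using $(1-\alpha)^J\le e^{-\Lambda}\le\Delta$, gives
$$\mu_n(U_J)\le(1-\alpha)^J+2\nu+\Delta+\Delta/\alpha\le2\nu+3J\Delta.$$

**Step 3: The prefix covers the population.** Let $W=\{x:\tau^*_{m_j}(x)=0\text{ for all }j\le J\}$. Then $W\subseteq U_J\cup\bigcup_{j\le J}E_{m_j}$, so $\mu_n(W)\le2\nu+4J\Delta$.

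The set $W$ belongs to a fixed family of at most $M^J$ sets. For this family, Fact A has $\varsigma\le12J\Lambda/n\le J\Delta$. Hence $\mu(W)\le4\nu+9J\Delta$.

By (4), $\mathrm{err}(s)\le4\nu+10J\Delta$, and $J\le2\Lambda/\alpha$ gives the stated bound. We used $3M+2\le5M$ events, each failing with probability at most $e^{-\Lambda}$. ∎

### 5.3 Regret Bounds

**Theorem 4 (Main upper bound).** Suppose Assumptions 1 and 2 hold and the instance is $(\alpha,\nu)$-covered. With probability at least $1-\delta$, TrustList satisfies
$$\mathcal R_T\le2\epsilon T+Cb\Big(\sqrt{KT(D+\Lambda)}+\nu T+\frac{\Lambda^3v}{\alpha p\gamma^2}\Big),$$
where $C$ is a universal constant. The algorithm uses none of $\alpha,\nu,\gamma,p,\epsilon$.

*Proof.* Fix an epoch $n$, of length $n'\le n$, and condition on the earlier rounds. The selector $s$ is then fixed. We may suppose that an outcome is drawn for every arm in each round. Let $\tilde y_t(a)$ be the clipped score of evaluator $s(x_t)$ for arm $a$. Let $\pi^\circ$ be the greedy policy of $f^\circ$, which loses at most $2/T$ per round under $R^*$.

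Each of the following statements fails with probability at most $e^{-\Lambda}$. All sums are over the epoch.

- By Fact B, $\sum_t[\tilde y_t(\pi^\circ(x_t))-\tilde y_t(a_t)]\le12b\sqrt{Kn(D+2\Lambda)}$.
- By the Azuma–Hoeffding inequality, replacing $\tilde y_t(\cdot)$ by $\bar R_s(x_t,\cdot)$ increases this sum by at most $4b\sqrt{2n\Lambda}$.
- By Fact A, the selected evaluator is unreliable in at most $2n\,\mathrm{err}(s)+8\Lambda$ rounds.

Apply (5) to both $\pi^\circ(x_t)$ and $a_t$. The latent regret of the epoch is at most
$$2\epsilon n'+O(b)\Big(\sqrt{Kn(D+\Lambda)}+n\,\mathrm{err}(s)+\Lambda\Big).$$
Lemma 3 bounds $n\,\mathrm{err}(s)$ by $4\nu n+260\Lambda^2N/(p\gamma^2)$.

There are at most $2\Lambda$ epochs, with $\sum n'\le T$, $\sum n\le2T$ and $\sum\sqrt n\lesssim\sqrt T$. Summing gives the bound. The total failure probability is at most $T(5M+3)e^{-\Lambda}\le\delta$. ∎

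The coefficient of $\epsilon T$ cannot be reduced below $2$ for all $K$. For $\epsilon\le\frac12$, give one uniformly random arm reward $\frac12+\epsilon$ and the others $\frac12-\epsilon$. Let every score and the probe equal the same fair coin. All evaluators are trusted and all labels are correct, yet every learner has expected regret $2(1-1/K)\epsilon T$.

**Theorem 5 (Calibrated audits).** Suppose Assumptions 1 and 3 hold and the instance is $(\alpha,0)$-covered. Then AuditMix satisfies
$$\mathbb E\,\mathcal R_T\lesssim\sqrt{KT\,\mathrm{Est}}\le\sqrt K\min\Big\{\sqrt{DT/p},\ \ \epsilon T+b\sqrt{DT}+b\Lambda\sqrt{NT/p}\Big\}.$$

*Proof.* Fix an epoch $n$ and let $J=\lceil\Lambda/\alpha\rceil$. Write $\|g\|^2=\mathbb E\sum_tg_t(x_t,a_t)^2$, with the sum over the epoch. By Sauer's lemma, $\log|\mathcal S|\le2Jv\Lambda\le4\Lambda^2N$.

**Step 1: A good selector exists.** Independent draws of $J$ evaluators from $w$ leave expected uncovered mass at most $(1-\alpha)^J\le e^{-\Lambda}$. Fix $m_1,\dots,m_J$ achieving this. Pair each $m_j$ with the member $h_j\in\mathcal H_n$ that agrees with $\tau^*_{m_j}$ on $x_1,\dots,x_n$.

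By Fact A, except with probability $Me^{-\Lambda}$, each $h_j$ has error at most $12v\Lambda/n$. By (4), the resulting selector $s^\circ\in\mathcal S$ has
$$\mathbb E\,\mathrm{err}(s^\circ)\le26\Lambda^2N/n.$$
Write $\bar R=\bar R_{s^\circ}$. By (5), $\|\bar R-R^*\|^2\lesssim\epsilon^2T+b^2\Lambda^2N$.

**Step 2: Its forecaster is accurate.** Each prediction is made before the score is drawn. Taking expectations in Fact C therefore gives
$$\|\hat f_{\cdot,s^\circ}-\bar R\|^2\le\|f^\circ-\bar R\|^2+8b^2D.$$
By the triangle inequality, $\|\hat f_{\cdot,s^\circ}-R^*\|^2\lesssim\epsilon^2T+b^2(D+\Lambda^2N)$.

**Step 3: The probes compete with it.** The audit coin is independent of the current context, action and outcome, and $z_t$ has conditional mean $R^*(x_t,a_t)$. Apply Fact C on the audited rounds and take expectations. Comparing with $\hat f_{\cdot,s^\circ}$ and with $f^\circ$ gives
$$p\|\hat f-R^*\|^2\le p\|\hat f_{\cdot,s^\circ}-R^*\|^2+2(\log2+4\Lambda^2N),$$
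$$p\|\hat f-R^*\|^2\le p\|f^\circ-R^*\|^2+2(\log2+D).$$
Hence $\|\hat f-R^*\|^2\lesssim\mathrm{Est}$. Fact D bounds the expected regret of the epoch by $O(\sqrt{Kn\,\mathrm{Est}})$. Summing over the epochs completes the proof. ∎

**Tightness.** Take $D=Kd\log(1+2T)$ and $\delta=1/T$, and recall that the regret never exceeds $T$. Theorems 1, 4 and 5 then give the following.

**Corollary 6 (Minimax rates).** Fix $K$ and $\sigma$. In the parameter range of Theorem 1, up to powers of $\log(MT)$,
$$\mathfrak M_{\rm fid}=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{dT}+(\epsilon+\nu)T+\frac v{\alpha p\gamma^2}\Big\}\Big),$$
$$\mathfrak M_{\rm cal}=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\frac{dT}p},\ \sqrt{dT}+\epsilon T+\sqrt{\frac{vT}{\alpha p}}\Big\}\Big).$$

Since $B\le\gamma^{-1}\sqrt{NT/p}$, our audit term for fixed $\alpha$ is never worse than that of (1), up to logarithms. It is smaller by a factor that grows like $\sqrt T$. The second formula shows that a $\sqrt{Tv/p}$ term is the correct price when audits are unbiased but fidelity is not assumed.

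## 6 Limitations

The results are statistical, and we report no experiments. Both algorithms enumerate $\mathcal F$, and neither is claimed to run in polynomial time. The upper bounds hold for every $K$, but we prove optimality only for fixed $K$ and in the range of Theorem 1. In particular, the lower bounds do not cover nearly noiseless labels or an honest majority.

One gap remains when fidelity and calibration hold together. The better of our two algorithms matches Theorem 1(b), up to logarithms, if $T\le N/(p\gamma^2)$. For larger $T$, the bounds can differ by a further factor of at most $\gamma^{-1}\max\{1,\sqrt{N/d}\}$. We have not determined the exact rate in that regime.

## 7 Conclusion

Under the audit assumption of [1], learning when to trust adds $\tilde\Theta(v/(\alpha p\gamma^2))$ to the regret, and the remaining cost is that of a bandit with slightly biased rewards. The audit cost depends on the weight of the reliable evaluators, and only polylogarithmically on the number of evaluators and the horizon. With the other parameters fixed and $\epsilon=\nu=0$, about $\sqrt T$ audits are necessary and sufficient for the fully supervised rate.
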